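# A Short Proof of the Computational Lower Bounds on Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman and Kanade (2012) proved that a concept class can have polynomial statistical query (SQ) complexity and yet have no efficient SQ learner unless $\mathsf{RP}=\mathsf{NP}$. This holds both over a fixed distribution and distribution-independently. Their reductions use the Kushilevitz–Mansour algorithm to extract a satisfying assignment from the learner's queries.

We give a single short reduction for both settings that needs no decoding algorithm. Its only tools are Parseval's identity and the estimation of a mean by sampling. The same reduction covers correlational statistical queries, where the original proof needed a separate construction and a stronger assumption about $\mathsf{W[P]}$. Like the original classes, ours become easy to learn with an NP oracle. If this property is not required, a counting argument gives all three separations with no complexity assumption.

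**Keywords:** statistical queries, hardness of learning, correlational queries

## 1. Introduction

In the statistical query model of Kearns (1998), a learner sees its data only through approximate averages. It names a bounded function of a labeled example, and an oracle reports the mean of that function up to a small additive error. A class can be hard in this model for two reasons: polynomially many answers may carry too little information, or the information may be too expensive to use.

**Query complexity of SQ learning:** The first obstacle has been studied extensively. Kearns (1998) showed that it arises for parities. Over a fixed distribution, the number of queries needed was characterized by Blum et al. (1994) for weak learning, and by Simon (2007), Feldman (2009b) and Szörényi (2009) for strong learning. Reyzin (2020) surveys this work.

**Evolvability:** Correlational statistical queries (CSQs) can ask only for the correlation of a function with the target. Feldman (2008) proved that they capture the evolvability model of Valiant (2009). Kanade (2011) exhibited a purely computational obstacle to evolvability, assuming that polynomial-size circuits are not PAC learnable.

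**Computational complexity of SQ learning:** The main theorem of Feldman and Kanade (2012, Theorems 2–5) isolates the second obstacle. *For both distribution-specific and distribution-independent strong SQ learning, some class of polynomial query complexity has no efficient learner unless $\mathsf{RP}=\mathsf{NP}$.* Their Theorems 6 and 7 give the analogue for distribution-independent CSQ learning, assuming that $\mathsf{W[P]}$ has no randomized fixed-parameter algorithms. We know of no other proofs of these results.

### 1.1. Overview of Our Results

**Lower bounds:** Theorems 1–4 reprove the main theorem. Theorem 5 and Corollary 6 give the CSQ separation, now assuming only $\mathsf{RP}\ne\mathsf{NP}$.

We keep the basic design of Feldman and Kanade. A concept consists of a *tag*, which is easy to learn, and a parity on a *secret* set determined by the tag. In their classes the tag is a formula and the secret is its first satisfying assignment. Their reductions must therefore find the secret among the exponentially many Fourier coefficients of a query. For this they invoke the algorithm of Kushilevitz and Mansour (1993).

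Our change is to make *every prefix* of the assignment the secret of some concept. The reduction can then build the assignment one bit at a time, and only has to keep a list of candidates short. To shorten the list, it runs the learner with the parity replaced by a fair coin, and discards every candidate that agrees with all the answers. The correct candidate must disagree somewhere, since otherwise the learner would have predicted a coin. By Parseval's identity, few candidates disagree.

This uses nothing about parities except that they are orthonormal and easy to evaluate. In particular, it works for any such family of Boolean functions, whether or not the family has a decoder. We also do without the Fourier estimate for majority used in the original. In the CSQ case we do without the third concept class, the weak learner for disjunctions and the hard distributions of Feldman (2011).

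Theorem 7 shows that random secrets give unconditional exponential lower bounds, even against non-uniform learners.

**Upper bounds:** Theorem 8 checks that our explicit classes, like the original ones, can be learned with an NP oracle. Feldman and Kanade also prove a general upper bound of this kind (their Theorem 9). That is a separate result, which we neither use nor reprove.

**Earlier ideas used:** The tag-and-secret design, the functions $g_{z,Y}$ below and the idea of Theorem 3 are due to Feldman and Kanade, who note a related construction of Servedio (2000). Answering queries as if the labels were random, and counting the targets this contradicts, is the standard method for SQ lower bounds (Kearns, 1998; Blum et al., 1994; Szörényi, 2009).

Pruning a list of prefixes is familiar from work on sparse NP-hard sets (Mahaney, 1982; Ogiwara and Watanabe, 1991). It is also the outer loop of the Kushilevitz–Mansour algorithm, which builds on Goldreich and Levin (1989). That algorithm must estimate the total Fourier weight of all extensions of a prefix, whereas we only compare two means of a query.

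Theorem 5 adapts the singleton learner of Feldman (2009a), using the set system of Kautz and Singleton (1964).

**Organization:** Sections 2 and 3 fix notation and the models. Section 4 defines the classes and states the separations, and Section 5 gives the matching upper bound. Appendix A proves the main theorem. Appendices B and C prove the CSQ and unconditional results.

## 2. Notation and Preliminaries

### 2.1. Notation

Let $[n]=\{1,\dots,n\}$. We take $n$ to be a power of two, so that all our domains can be identified with Boolean cubes. We write $P\psi$ for the mean of a function $\psi$ under a distribution $P$. If $|\psi|\le1$, then by Hoeffding's inequality $O(\alpha^{-2}\log(1/\beta))$ samples estimate $P\psi$ within $\alpha$, except with probability $\beta$.

### 2.2. Fourier Analysis

For $Y\subseteq[n]$ and $x\in\{-1,1\}^n$, let $\chi_Y(x)=\prod_{i\in Y}x_i$. These functions are orthonormal under the uniform distribution. Hence every $w:\{-1,1\}^n\to[-1,1]$ satisfies

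$$\sum_{Y\subseteq[n]}\big(\mathbb E_x[w(x)\chi_Y(x)]\big)^2\le \mathbb E_x[w(x)^2]\le1. \tag{1}$$

## 3. Statistical Query Learning Models

We use the models of Feldman and Kanade (2012). A concept class is a set of functions $c:X\to\{-1,1\}$, each with a representation from which it can be evaluated in polynomial time.

Fix a target $c$ and a distribution $D$ on $X$. A *query* is a function $\psi:X\times\{-1,1\}\to[-1,1]$ together with a tolerance $\tau$. An answer is *valid* if it is within $\tau$ of $\mathbb E_{\xi\sim D}[\psi(\xi,c(\xi))]$. A learner *learns $c$ over $D$* if, against every oracle that gives valid answers, it outputs with probability at least $1-\delta$ a hypothesis $h$ with $\Pr_D[h\ne c]\le\epsilon$.

**Distribution-Specific and Distribution-Independent SQ Learning:** In the first model, the learner must learn every concept of the class over one fixed $D$. In the second, a single learner must do so over every $D$.

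**Correlational Statistical Query Learning:** A CSQ learner is an SQ learner whose queries all have the form $\psi(\xi,b)=b\cdot\psi'(\xi)$.

**Definition 1 (Query Complexity)** *The query complexity of a class is the least number of queries, of tolerance at least $1/\mathrm{poly}(n,1/\epsilon)$, with which a computationally unbounded learner learns it. The queries need not be efficiently computable.*

**Definition 2 (Efficient Learning)** *A learner has cost $T$ if its running time, its inverse tolerances, and the time to evaluate its queries and hypothesis are all at most $T$. It is efficient if $T=\mathrm{poly}(n,1/\epsilon,1/\delta)$.*

By adding clocks and default outputs, we may assume that the cost bound holds even when the answers are invalid. Our lower bounds also allow the learner to draw unlabeled examples from $D$.

## 4. Computational Lower Bounds

A *secret map* $s$ assigns a set $s(z)\subseteq[n]$ to each tag $z\in\{-1,1\}^n$. Our bounds on query complexity hold for every secret map. For NP-hardness we use the following one.

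For a satisfiable 3-CNF formula $\phi$ on $k$ variables, let $\zeta(\phi)\subseteq[k]$ be the set of true variables in its lexicographically first satisfying assignment. Encode pairs $(\phi,j)$ with $j\in[k]$ as tags $\langle\phi,j\rangle$ in any standard way, padded to a length $n\ge k$ that is polynomial in $|\phi|$. For satisfiable $\phi$, set

$$s^*(\langle\phi,j\rangle)=\zeta(\phi)\cap[j].$$

For all other tags, set $s^*(z)=\emptyset$.

### 4.1. Strong Distribution-Specific SQ Learning

For $u\in[2n]$ and $x\in\{-1,1\}^n$, let

$$f_{z,Y}(u,x)=\begin{cases}z_u&\text{if }u\le n,\\ \chi_Y(x)&\text{if }u>n,\end{cases}\qquad\quad F_s=\{f_{z,s(z)}: z\in\{-1,1\}^n\}.$$

The concept is represented by the pair $(z,Y)$. Half of the domain lists the bits of the tag, so an unbounded learner can read off $z$ and compute $s(z)$.

**Theorem 1** *For every $s$, the class $F_s$ has query complexity at most $n$ over the uniform distribution, even with correlational queries only.*

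**Theorem 2** *If $F_{s^*}$ has an efficient SQ learner over the uniform distribution, then $\mathsf{RP}=\mathsf{NP}$.*

### 4.2. Strong Distribution-Independent SQ Learning

An arbitrary distribution may avoid the points that list the tag. Following Feldman and Kanade, we therefore write the tag into every negative example. For $u,x\in\{-1,1\}^n$, let

$$g_{z,Y}(u,x)=\begin{cases}\chi_Y(x)&\text{if }u=z,\\ 1&\text{if }u\ne z,\end{cases}\qquad\quad G_s=\{g_{z,s(z)}: z\in\{-1,1\}^n\}.$$

**Theorem 3** *For every $s$, the class $G_s$ has distribution-independent SQ query complexity at most $n+1$.*

**Theorem 4** *If $G_{s^*}$ has an efficient distribution-independent SQ learner, then $\mathsf{RP}=\mathsf{NP}$.*

Theorems 2 and 4 have one common proof, which works for any constant error $\epsilon<1/4$.

### 4.3. Strong Distribution-Independent CSQ Learning

The same class serves here. An unbounded learner knows the set of points $(u,x)$ with $\chi_{s(u)}(x)=-1$. On this set the target is negative exactly when $u=z$, so the task is to learn a singleton.

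**Theorem 5** *For every $s$, the class $G_s$ has distribution-independent CSQ query complexity at most $64n^2/\epsilon^2$.*

Every CSQ learner is an SQ learner, so Theorem 4 already supplies the lower bound.

**Corollary 6** *If $G_{s^*}$ has an efficient distribution-independent CSQ learner, then $\mathsf{RP}=\mathsf{NP}$.*

This conclusion implies the original one, since weighted circuit satisfiability is in NP. The queries in Theorem 5 evaluate $s$, as Feldman and Kanade's definition of query complexity expressly permits. Their own CSQ learner uses efficiently computable queries, a further property that we do not claim for Theorem 5.

### 4.4. Unconditional Separations

**Theorem 7** *Let $\epsilon=1/8$ and $\delta=1/4$. There is a computable secret map $s$ such that, for every $n\ge32$, no learner whose cost and description length (advice included) are at most $2^{n/4}$ learns $F_s$ over the uniform distribution, or learns $G_s$ distribution-independently.*

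Together with Theorems 1, 3 and 5, this separates query complexity from computational complexity in all three models. The advantage of $s^*$ is that its classes are explicit and have the matching upper bound below.

## 5. Computational Upper Bounds

**Theorem 8** *With an NP oracle, the representations of $F_{s^*}$ and $G_{s^*}$ can be recognized in polynomial time, and both classes can be efficiently SQ learned in their respective models. Given unlabeled examples, correlational queries suffice.*

**Proof** An NP oracle computes $\zeta(\phi)$ bit by bit, and hence computes $s^*$. This gives recognition. The learners of Theorems 1 and 3 are efficient apart from one evaluation of $s^*$.

For the last claim, write a query as $\psi(\xi,b)=\psi_0(\xi)+b\,\psi_1(\xi)$, as in Bshouty and Feldman (2002). The second term is correlational, and the mean of the first can be estimated from unlabeled examples. ∎

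## Appendix A. Proof of the Main Theorem

A labeled example is written $(u,x,b)$, where $b$ is the label.

### A.1. Query Complexity

**Proof [of Theorem 1]** For $i\in[n]$, the query $b\cdot\mathbf 1[u=i]$ has mean $z_i/(2n)$. With tolerance $1/(4n)$, the sign of the answer is $z_i$. Output $f_{z,s(z)}$. ∎

**Proof [of Theorem 3]** Use tolerance $\epsilon/4$ throughout. First query $\mathbf 1[b=-1]$, and let $p$ be its mean. If the answer is at most $3\epsilon/4$, then $p\le\epsilon$, and we output the constant $1$.

Otherwise $p>\epsilon/2$. Since $b=-1$ forces $u=z$, the query $u_i\cdot\mathbf 1[b=-1]$ has mean $z_ip$, and the sign of the answer is $z_i$. Output $g_{z,s(z)}$. ∎

### A.2. Hardness

Fix a tag $z$. We treat two cases at once:

- $c_{z,Y}=f_{z,Y}$, and $D_z$ is the uniform distribution;
- $c_{z,Y}=g_{z,Y}$, and $D_z$ is uniform on $\{z\}\times\{-1,1\}^n$.

Let $P_Y$ be the distribution of an example drawn from $D_z$ and labeled by $c_{z,Y}$. Define $P_*$ in the same way, but with an independent fair sign in place of $\chi_Y(x)$. We can sample $P_*$ efficiently given $z$, and $P_Y$ given $z$ and $Y$.

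Under $P_*$, the label is a fair sign on at least half of the examples. Hence

$$\text{every hypothesis has error at least }1/4\text{ under }P_*. \tag{2}$$

Next, fix a query $\psi$. Let $a(x,\sigma)$ be its average over $u$ when the sign $\sigma$ is used in place of $\chi_Y(x)$, and put $w(x)=\frac12(a(x,1)-a(x,-1))$. Since $x$ is uniform and independent of $u$, we have $P_Y\psi-P_*\psi=\mathbb E_x[w(x)\chi_Y(x)]$. By (1),

$$\sum_Y(P_Y\psi-P_*\psi)^2\le1. \tag{3}$$

**Lemma 9** *Let $\mathcal A$ be a learner with parameters $\epsilon,\delta$ and cost $T$, where $1/T<1/4-\epsilon$. Put $K=16T^2(T+1)$. There is a randomized procedure $\mathrm{Filter}(z,L)$ that takes a list $L$ of subsets of $[n]$, runs in time $\mathrm{poly}(n,T,|L|,1/\delta)$, and returns at most $K$ members of $L$. If $Y\in L$ and $\mathcal A$ learns $c_{z,Y}$ over $D_z$, then $Y$ is returned with probability at least $1-2\delta$.*

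**Proof** Let $\tau=1/T$. The procedure has three steps.

1. Run $\mathcal A$, answering each query $\psi$ with an estimate $v_\psi$ of $P_*\psi$ and drawing any unlabeled examples from $D_z$. When $\mathcal A$ outputs $h$, treat $\psi_h=\mathbf 1[h(u,x)\ne b]$ as one more query and answer it in the same way.
2. Keep $Y\in L$ if, for one of these at most $T+1$ queries $\psi$, an estimate of $P_Y\psi$ differs from $v_\psi$ by more than $\tau/2$.
3. Return the kept sets, or the empty list if there are more than $K$ of them.

Use enough fresh samples that, except with probability $\delta$, all estimates are accurate within $\tau/8$. Suppose that they are.

Each kept $Y$ has $|P_Y\psi-P_*\psi|>\tau/4$ for some query $\psi$. By (3), one query accounts for at most $16T^2$ such sets. So at most $K$ sets are kept, and all of them are returned.

Now suppose that $Y\in L$ is not kept. Then $|v_\psi-P_Y\psi|\le5\tau/8$ for every query, so all the answers given to $\mathcal A$ were valid for $c_{z,Y}$. Yet by (2), the error of $h$ on this target is

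$$P_Y\psi_h\ \ge\ P_*\psi_h-3\tau/4\ \ge\ 1/4-3\tau/4\ >\ \epsilon.$$

If $\mathcal A$ learns $c_{z,Y}$, then the event that it receives only valid answers and still fails has probability at most $\delta$. Indeed, replacing each invalid answer by the exact mean gives a valid oracle and changes no run in this event. Adding the probability of an inaccurate estimate gives $2\delta$. ∎

**Proof [of Theorems 2 and 4]** Let $\mathcal A$ be an efficient learner, and let $\phi$ be a 3-CNF formula on $k$ variables. Fix a constant $\epsilon<1/4$, let $\delta=1/(4k)$, and take a polynomial cost bound $T$ with $1/T<1/4-\epsilon$. Starting from $L_0=\{\emptyset\}$, compute

$$L_j=\mathrm{Filter}\big(\langle\phi,j\rangle,\ \{Y,\ Y\cup\{j\}: Y\in L_{j-1}\}\big),\qquad j=1,\dots,k.$$

Accept if some member of $L_k$, read as an assignment, satisfies $\phi$. Every input list has at most $2K$ members, so this takes polynomial time. An unsatisfiable formula is never accepted.

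Suppose that $\phi$ is satisfiable, and let $Y_j=\zeta(\phi)\cap[j]$. Then $Y_0\in L_0$. If $Y_{j-1}\in L_{j-1}$, then $Y_j$ is in the input list of round $j$. Since $Y_j=s^*(\langle\phi,j\rangle)$, the concept $c_{\langle\phi,j\rangle,Y_j}$ belongs to the class, so $\mathcal A$ learns it. By Lemma 9, $Y_j\in L_j$ except with probability $2\delta$.

Hence $\zeta(\phi)\in L_k$ with probability at least $1-2k\delta=1/2$. This puts 3-SAT in $\mathsf{RP}$. ∎

## Appendix B. Strong Distribution-Independent CSQ Learning

**Proof [of Theorem 5]** Let the target be $g_{z,s(z)}$, and let $N=\{(u,x):\chi_{s(u)}(x)=-1\}$. The set $N$ does not depend on $z$. For a set $S$ of tags, put $\mu(S)=\Pr_D[(u,x)\in N,\ u\in S]$.

The target is negative exactly at the points of $N$ with $u=z$. So the constant $1$ has error $p=\mu(\{z\})$, and the correlational query $b\cdot\mathbf 1[(u,x)\in N,\ u\in S]$ has mean

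$$\mu(S\setminus\{z\})-p\cdot\mathbf 1[z\in S].$$

Ask this query with tolerance $\epsilon/8$, and call it *flagged* if the answer is below $-\epsilon/4$. If it is flagged, then $z\in S$. Conversely, it is flagged whenever $p>\epsilon$, $z\in S$ and $\mu(S\setminus\{z\})\le\epsilon/2$.

Choose a prime $r$ with $4n/\epsilon\le r\le8n/\epsilon$, and identify each tag $u$ with the polynomial $u(t)=\sum_iu_it^{i-1}$ over $\mathbb F_r$. Make the $r^2$ queries given by the sets

$$S_{t,y}=\{u:u(t)=y\},\qquad t,y\in\mathbb F_r.$$

Each flagged query reveals a value $z(t)=y$, and different flagged queries have different $t$. If at least $n$ are flagged, interpolate $z$ and output $g_{z,s(z)}$. Otherwise output the constant $1$.

It remains to show that at least $n$ queries are flagged when $p>\epsilon$. A tag $u\ne z$ agrees with $z$ at fewer than $n$ points of $\mathbb F_r$, so

$$\sum_{t\in\mathbb F_r}\mu\big(S_{t,z(t)}\setminus\{z\}\big)\le n.$$

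At most $2n/\epsilon$ of these terms exceed $\epsilon/2$. The other terms number at least $r-2n/\epsilon\ge n$, and each gives a flagged query. ∎

## Appendix C. Unconditional Separations

**Proof [of Theorem 7]** Let $T=2^{n/4}$. Fix one of the two cases of Appendix A.2 and a learner $\mathcal A$ of cost $T$. For each tag $z$, run Filter on the list of all subsets of $[n]$, and let $B_z$ consist of the sets that are returned with probability at least $1/2$.

By Lemma 9, $B_z$ contains every $Y$ for which $\mathcal A$ learns $c_{z,Y}$ over $D_z$. Since at most $K$ sets are ever returned,

$$|B_z|\le2K\le64\cdot2^{3n/4}\le2^{n-1}.$$

Choose the $2^n$ secrets $s(z)$ independently and uniformly. The probability that $s(z)\in B_z$ for all $z$ is at most $2^{-2^n}$. There are two cases and fewer than $2^{T+1}$ descriptions of learners, and $2^{T+2}\cdot2^{-2^n}<1$. So for some choice of $s$, every learner has in each case a tag with $s(z)\notin B_z$, and it fails to learn the corresponding concept.

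Filter uses a bounded number of random bits, so the sets $B_z$ are computable. A suitable $s$ can therefore be found for each $n$ by exhaustive search. ∎
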